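# Testing ±1-Weight Halfspaces without the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matulef, O'Donnell, Rubinfeld and Servedio proved that a nonadaptive tester for the functions $\mathrm{sgn}(w_1x_1+\cdots+w_nx_n)$, $w_i\in\{-1,1\}$, needs $(1/26)\log n$ queries. We give a short elementary proof of this theorem, which also raises the bound to $(1-o(1))\log_2 n$. The proof is one explicit coupling, analyzed by computing a variance. It uses no central limit theorem and no hybrid argument. We also give a short proof of the accompanying upper bound, in the slightly stronger form $O(\sqrt n/\epsilon^6)$.

## 1 Introduction

A *±1-weight halfspace*, or signed majority, is a function on $\{-1,1\}^n$ given by $\mathrm{sgn}(w\cdot x)$ for some $w\in\{-1,1\}^n$. An *$\epsilon$-tester* for this class queries an unknown Boolean function. With probability at least $2/3$, it must accept if the function is in the class and reject if the function is $\epsilon$-far from every member. The tester is *nonadaptive* if it chooses all its queries before seeing any answer.

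General halfspaces can be tested with $\mathrm{poly}(1/\epsilon)$ queries [7]. Matulef, O'Donnell, Rubinfeld and Servedio [6] discovered that restricting the weights to $\pm1$ forces a dependence on $n$. They proved a nonadaptive lower bound of $(1/26)\log n$ and an upper bound of $O(\sqrt n\,\epsilon^{-6}\log(1/\epsilon))$. Their lower bound combines the Berry–Esseen theorem with a hybrid argument and a case analysis. Ron and Servedio [8], adapting work of Blais and O'Donnell [1], raised it to $\Omega(n^{1/12})$ using the multidimensional Berry–Esseen theorem of [4]. They also gave an adaptive tester with $\mathrm{poly}(\log n,1/\epsilon)$ queries. Every earlier proof of the lower bound that we know of rests on a quantitative central limit theorem.

We prove both main results of [6] from first principles.

1. **Lower Bound.** A nonadaptive $\frac19$-tester needs at least $(1/26)\log_2 n$ queries for every $n$, and $(1-o(1))\log_2 n$ queries as $n\to\infty$.
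2. **Upper Bound.** For every $0<\epsilon<1/2$ there is a nonadaptive $\epsilon$-tester with $O(\sqrt n/\epsilon^6)$ queries.

The main contribution is the simplicity of the first proof. We do not recover the polynomial bound of [8].

**Techniques.** Suppose that two coordinates agree in every query. Then the answers depend on their weights only through the sum, and a sum of two random signs is $0$ half of the time and $\pm2$ otherwise. With few queries, almost all coordinates can be paired in this way. So a random signed majority behaves like a signed majority of about $n/4$ variables, each of weight $\pm2$. We therefore take as our "no" function a signed majority of a random quarter of the variables. It is far from the class because it ignores most of its input.

Comparing two weight distributions of equal variance, and grouping the coordinates on which the queries agree, are ideas of [6]. Majorities of a subset of the variables appear in [1]. Chen, Servedio and Tan [2] pass from a coupling of linear forms to their signs by anticoncentration, as we do, but obtain their coupling from a central limit theorem. Our coupling reads one random walk at two random times, in the spirit of Skorokhod embedding [9]. Viewing two steps of a simple walk as one lazy step is classical (see e.g. [10]), and much sharper couplings of rescaled walks are known [5]. What we add is a "no" distribution for which this easy coupling suffices.

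For the upper bound we keep the plan of [6], which is to estimate degree-1 Fourier coefficients by sampling edges in random directions while watching for edges of opposite signs. We replace the separate high-probability estimates of the coefficients by the mean of one bounded score.

## 2 Notation and Preliminaries

Logarithms are to base 2, and $\mathrm{sgn}(0)=1$. For $w\in\mathbf R^n$ let $h_w(x)=\mathrm{sgn}(w\cdot x)$. Functions $f,g:\{-1,1\}^n\to\{-1,1\}$ are *$\epsilon$-far* if they differ on more than an $\epsilon$ fraction of the inputs. A *random sign* is a uniform element of $\{-1,1\}$, and $S_n$ denotes a sum of $n$ independent random signs.

**Fourier analysis.** This notation is needed only in Section 4. Let $x^{i+}$ and $x^{i-}$ be $x$ with its $i$th bit set to $1$ and $-1$, respectively. Put
$$D_if(x)=\tfrac12\big(f(x^{i+})-f(x^{i-})\big),\qquad \hat f(i)=\mathbf E_x[f(x)x_i]=\mathbf E_x[D_if(x)],$$
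where $x$ is uniform. Let $M=\mathbf E|S_n|/n$. By Cauchy–Schwarz, $M\le1/\sqrt n$.

**Probability bounds.** Besides Chebyshev's inequality we use only the following:
$$\Pr[|S_n|\le t]\le 2t/\sqrt n\qquad\text{for all real }t\ge1.\tag{1}$$
Indeed, $S_n$ takes at most $t+1\le 2t$ values in $[-t,t]$, and each has probability at most $\binom{n}{\lfloor n/2\rfloor}2^{-n}\le1/\sqrt n$.

## 3 An $\Omega(\log n)$ Lower Bound by Pairing Coordinates

**Theorem 1.** *Let $n\ge2$. If a nonadaptive $\frac19$-tester for ±1-weight halfspaces makes at most $q$ queries, then*
$$q\ge\tfrac1{26}\log n\qquad\text{and}\qquad q\ge\log n-6\log\log n-30.$$

We use two random weight vectors, each with independent coordinates. In the "yes" vector $r$, each $r_i$ is a random sign. In the "no" vector $s$, each $s_i$ is $0$ with probability $3/4$ and is twice a random sign otherwise. The first lemma will show that a tester must usually reject $h_s$.

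**Lemma 1.** *A Boolean function that depends on at most $n/2$ variables differs from each ±1-weight halfspace on at least $1/8$ of the inputs.*

The second shows that a few queries cannot tell $h_s$ from $h_r$.

**Lemma 2.** *For any $q$ points of $\{-1,1\}^n$ there is a coupling of $r$ and $s$ under which $h_r$ and $h_s$ agree on all $q$ points, except with probability at most $5q(2^q/n)^{1/6}$.*

*Proof (of Theorem 1).* The number of nonzero $s_i$ has mean $n/4$ and variance $3n/16$, so it exceeds $n/2$ with probability at most $3/n$. By Lemma 1, the tester accepts $h_s$ with probability at most $1/3+3/n$. It accepts $h_r$ with probability at least $2/3$. Applying Lemma 2 for each outcome of the tester's coins and averaging, we get
$$\frac13\le\frac3n+5q\Big(\frac{2^q}{n}\Big)^{1/6}.\tag{2}$$
We have $q\ge1$, since the tester distinguishes majority from a constant function. If $n>2^{26q}$, the right side of (2) is less than $3\cdot2^{-26}+5q\,2^{-4q}\le3\cdot 2^{-26}+5/16<1/3$. This proves the first bound. The second is trivial if $n<18$ or $q\ge\log n$. Otherwise (2) gives $n\le(30q)^62^q\le 2^{30}(\log n)^62^q$, and we take logarithms. $\square$

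### 3.1 Proof of Lemma 1.

Let $f$ be the function and $g$ the halfspace. After negating some variables in both, we may assume $g(x)=\mathrm{sgn}(x_1+\cdots+x_n)$. Write $x^H$ for $x$ with the coordinates in $H$ negated.

For uniform $x$ we have $\Pr[g(x)\ne g(-x)]=\Pr[S_n\ne0]\ge1/2$. We can go from $x$ to $-x$ in two steps, each negating a fixed set of at most $\lceil n/2\rceil$ coordinates. Each step starts at a uniform point, so one of the two sets, $H$, satisfies
$$\Pr[g(x)\neq g(x^H)]\ge1/4.$$
Since $g$ is symmetric, this probability depends only on $|H|$. We may therefore choose $H$ among the variables that $f$ ignores, of which there are at least $\lceil n/2\rceil$. Then $f(x)=f(x^H)$, so whenever $g(x)\ne g(x^H)$, the functions $f$ and $g$ differ at $x$ or at $x^H$. Hence $2\Pr[f(x)\ne g(x)]\ge1/4$. $\square$

### 3.2 Proof of Lemma 2.

Put coordinates $i$ and $j$ in the same class if $x_i=x_j$ for each of the $q$ given points $x$. There are at most $2^q$ classes. For a class $C$, let $A_C=\sum_{i\in C}r_i$ and $B_C=\sum_{i\in C}s_i$.

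**Coupling one class.** Let $c=|C|$. Split $C$ into pairs, with one coordinate left over if $c$ is odd. The sum of $r$ over a pair is $0$ with probability $1/2$ and is twice a random sign otherwise. Thus $A_C$ and $B_C$ have the correct distributions if we generate them as
$$A_C=2(z_1+\cdots+z_K)+u,\qquad B_C=2(z_1+\cdots+z_L),$$
using *the same* random signs $z_1,z_2,\ldots$ in both. Here $K\sim\mathrm{Bin}(\lfloor c/2\rfloor,\frac12)$ and $L\sim\mathrm{Bin}(c,\frac14)$, while $u$ is a random sign if $c$ is odd and $0$ if $c$ is even. The variables $K,L,u,z_1,z_2,\ldots$ are independent.

The means of $K$ and $L$ differ by at most $1/4$, so
$$\mathbf E[(K-L)^2]\le\frac c8+\frac{3c}{16}+\frac1{16}\le\frac{6c}{16}.$$
In $A_C-B_C$, all but $|K-L|$ of the $z_j$ cancel. This difference therefore has mean zero, and
$$\mathbf E[(A_C-B_C)^2]\le4\,\mathbf E|K-L|+1\le\sqrt{6c}+1\le4\sqrt c.\tag{3}$$

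**Comparing the answers.** Generate the pairs $(A_C,B_C)$ independently for the different classes. Then draw $r$ and $s$ from their conditional distributions given their class sums. This is the coupling.

Let $x$ be one of the $q$ points, and put $\delta=(2^q/n)^{1/6}$. Since $x$ is constant on each class, $(r-s)\cdot x=\sum_C\pm(A_C-B_C)$, with signs determined by $x$. The terms are independent and have mean zero, so (3) and Cauchy–Schwarz give
$$\mathbf E\big[((r-s)\cdot x)^2\big]\le4\sum_C\sqrt{|C|}\le4\sqrt{2^qn}=4\delta^3n.$$
Set $t=2\delta\sqrt n$, which is at least $1$. If $h_r(x)\ne h_s(x)$, then $|r\cdot x|\le t$ or $|(r-s)\cdot x|>t$. As $r\cdot x$ is distributed like $S_n$, (1) and Chebyshev's inequality yield
$$\Pr[h_r(x)\ne h_s(x)]\le\frac{2t}{\sqrt n}+\frac{4\delta^3n}{t^2}=5\delta.$$
A union bound over the $q$ points finishes the proof. $\square$

## 4 A Sublinear Algorithm Based on a Single Score

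**Theorem 2.** *For every $n$ and every $0<\epsilon<1/2$, the class of ±1-weight halfspaces has a nonadaptive $\epsilon$-tester that makes $O(\sqrt n/\epsilon^6)$ queries.*

The tester detects the following gap. Both the statement and its proof are an averaged form of [6, Theorem 5].

**Theorem 3.** *Let $\epsilon\ge4/\sqrt n$. If $f$ is $\epsilon$-far from every ±1-weight halfspace, then*
$$\frac1n\sum_{i=1}^n|\hat f(i)|\le M-\frac{\epsilon^2}{4\sqrt n}.$$

### 4.1 Proof of Theorem 3.

Let $w_i=\mathrm{sgn}(\hat f(i))$ and $t=\epsilon\sqrt n/4\ge1$. By (1), at most an $\epsilon/2$ fraction of the inputs have $|w\cdot x|\le t$. So at least an $\epsilon/2$ fraction have both $f(x)\ne h_w(x)$ and $|w\cdot x|>t$. The quantity $|w\cdot x|-f(x)(w\cdot x)$ exceeds $2t$ on these inputs and is nonnegative on all others. Therefore
$$nM-\sum_i|\hat f(i)|=\mathbf E_x\big[|w\cdot x|-f(x)(w\cdot x)\big]\ge\epsilon t=\frac{\epsilon^2\sqrt n}{4}.\qquad\square$$

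### 4.2 The Tester.

Given a coordinate $i$ and an integer $m\ge2$, evaluate $D_if$ at $m$ independent uniform points. This takes $2m$ queries. Let $N_i=0$ if both $1$ and $-1$ occur among the values. Otherwise let $N_i$ be the number of nonzero values.

**Lemma 3.** *Every Boolean $f$ satisfies $\mathbf E[N_i]\le m|\hat f(i)|+2$. If $f$ is a ±1-weight halfspace, then $N_i\sim\mathrm{Bin}(m,M)$.*

*Proof.* Let $a\ge b$ be the probabilities with which $D_if$ takes its two nonzero values, so that $|\hat f(i)|=a-b$. A sample is counted in $N_i$ exactly when its value is nonzero and no other sample has the opposite value. Hence
$$\begin{aligned}\mathbf E[N_i]&=ma(1-b)^{m-1}+mb(1-a)^{m-1}\\&\le m(a+b)(1-b)^{m-1}\le m(a-b)+2mb(1-b)^{m-1}.\end{aligned}$$
Since $mb(1-b)^{m-1}=\Pr[\mathrm{Bin}(m,b)=1]\le1$, the first claim follows.

If $f=h_w$ with $w\in\{-1,1\}^n$, then $D_if$ takes values in $\{0,w_i\}$, so it is nonzero with probability $w_i\hat f(i)$. These $n$ probabilities are equal by symmetry, and their sum is $\mathbf E|w\cdot x|=nM$. So each equals $M$. $\square$

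**Score-Test** (for $\epsilon\ge4/\sqrt n$)

1. Set $m=\lceil20\sqrt n/\epsilon^2\rceil$, $\mu=mM$ and $k=\lceil3\mu^2\rceil$.
2. In each of $k$ independent rounds, choose a uniform coordinate $i$, sample $N_i$, and record the score $Z=\min(N_i,2\mu)$.
3. Accept if the average score exceeds $\mu-2$, and reject otherwise.

*Proof (of Theorem 2).* Suppose first that $\epsilon\ge4/\sqrt n$, and run Score-Test. If $f$ is a ±1-weight halfspace, then by Lemma 3, $N_i$ has mean $\mu$ and variance at most $\mu$. Since $N_i-Z=\max(N_i-2\mu,0)\le(N_i-\mu)^2/\mu$, we get $\mathbf E[Z]\ge\mu-1$. If instead $f$ is $\epsilon$-far from the class, Lemma 3 and Theorem 3 give
$$\mathbf E[Z]\le\mu-\frac{m\epsilon^2}{4\sqrt n}+2\le\mu-3.$$
A score lies in $[0,2\mu]$, so its variance is at most $\mu^2$. By Chebyshev's inequality, the average score differs from $\mathbf E[Z]$ by less than $1$ with probability at least $1-\mu^2/k\ge2/3$. The test then answers correctly in both cases. It is nonadaptive, and since $\mu\le m/\sqrt n=O(1/\epsilon^2)$, it makes $2mk=O(\sqrt n/\epsilon^6)$ queries.

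If $\epsilon<4/\sqrt n$, we use the standard consistency test (cf. [3]). Query $\lceil(n+2)/\epsilon\rceil=O(\sqrt n/\epsilon^2)$ independent uniform points, and accept exactly when some ±1-weight halfspace agrees with $f$ on all of them. Members of the class always pass. An $\epsilon$-far function passes with probability at most $2^ne^{-(n+2)}<1/3$. $\square$

## 5 Conclusion

The logarithmic lower bound of [6] follows from the fact that two random signs cancel half of the time, together with a variance computation. The pairing needs coordinates that agree in every query, and $\lceil\log n\rceil$ queries can separate all coordinates. So Theorem 1 reaches the limit of this argument, up to lower-order terms. It would be interesting to find an equally explicit coupling that gives the polynomial bound of [8].
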